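\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pow}{\mathfrak{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Sym}{\mathrm{Sym}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Short proofs for entropy functions]{Short proofs of the growth
theorems for entropy functions of invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a countable relational language $L$ whose symbols all have arity
$k\ge1$, we give a short proof of the formula of Aldous, Janson, and
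Ackerman--Freer--Patel for the leading term of the entropy function of a
structure sampled from an extended $L$-hypergraphon. The proof needs no
averaged kernels and no differentiation or martingale theorem. It assumes
that the entropy on $k$ points is finite. This is automatic for finite $L$,
and for infinite $L$ it is a necessary correction to the earlier statement.
For $k\ge2$, we use the parity of intersections of finite sets to give a
short construction of Borel $k$-uniform hypergraphs whose entropy functions
grow arbitrarily fast within $o(n^k)$. Finally, for relational languages of
arity at most $k$, we show without any representation theorem that an
invariant measure with finite entropy on $k$ points has entropy function
$cn^k+o(n^k)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random structure on $\Nats$ usually has infinite entropy, but one can
still ask how quickly entropy accumulates as its elements are revealed. When
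the distribution $\mu$ of the structure is invariant under permutations of
$\Nats$, the entropy of its restriction to a finite set depends only on the
size of that set. The resulting function $\Ent(\mu)$ is the \emph{entropy
function} of $\mu$. This paper gives simpler proofs of the two basic theorems
about its growth.

The leading term of the entropy function was found by Aldous
\cite[Chapter~15]{Ald85} for exchangeable arrays and by Janson
\cite[Theorem~D.5]{Jan13} for graphons. Hatami and Norine
\cite[Theorem~1.1]{HN13} showed that for random-free graphons, where this term
vanishes, the growth can be arbitrarily close to quadratic. Ackerman, Freer,
and Patel \cite[Theorems~2.7 and~3.5]{AFP18} carried both results over to
higher arity, adapting the proofs of Janson and of Hatami--Norine. Janson's
method also underlies the recent quantitative bounds for piecewise H\"older
graphons in \cite{LM26}.

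In Section~\ref{sec-formula} we treat the main theorem,
\cite[Theorem~2.7]{AFP18}. Let $L$ be a countable relational language with
all symbols of arity $k$, and let $W$ be an extended $L$-hypergraphon. We show
in Theorem~\ref{thm-formula} that if the structure sampled from $W$ has finite
entropy on $k$ points, then its entropy on $n$ points is
\[
\binom nk\int h(W(z))\,dz+o(n^k).
\]
In the remaining case the entropy is infinite for all $n\ge k$. The statement
in \cite{AFP18} assumes only that the integral is finite, and
Example~\ref{ex-infinite} shows that this is not enough when $L$ is infinite.
Theorem~\ref{thm-formula} covers every case in which that statement is true.

The earlier proof rounds the latent variables to a grid, computes the
conditional distribution of a type as the average $W_r$ of $W$ over a grid
cell, uses the almost everywhere convergence of $W_r$ to $W$, and passes to
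the limit in $\int h(W_r)$. We keep Janson's lower bound and his idea of
rounding, and dispense with the other three steps. The sample $G$ is a function
of two independent families: the latent variables $Z$, indexed by sets of size
less than $k$, and the noise variables $U$, indexed by sets of size $k$.
Independence gives
\[
h(G\mid Z)\ \le\ h(G)\ \le\ h(G\mid Z)+h(G\mid U).
\]
The term $h(G\mid Z)$ is exactly the main term. The term $h(G\mid U)$ is
$o(n^k)$ because, once $U$ is known, a few digits of each of the $O(n^{k-1})$
latent variables predict almost all of $G$. So the error is bounded without
looking at the values of $W$, and the only approximation needed is that of a
Borel set by a finite union of cubes.

In Section~\ref{sec-parity} we reprove \cite[Theorem~3.5]{AFP18}. Given
$k\ge2$, $0<\varepsilon<1$, and $\gamma\colon\Nats\to[0,1]$ tending to $0$,
Theorem~\ref{thm-parity} provides a Borel $k$-uniform hypergraph whose entropy
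function is $o(n^k)$ and is at least $(1-\varepsilon)\gamma(n)\binom nk$ for
every $n$. Its vertices are labeled by finite sets, and $k$ vertices form an
edge when their sets have an intersection of odd size. The idea of mixing
scales with slowly decaying weights is from \cite{HN13}. We do not need the
inductively built universal hypergraph, the occupancy estimate, or the second
moment argument of \cite{HN13,AFP18}.

In Section~\ref{sec-monotone} we turn to invariant measures given without a
hypergraphon. For finite $L$ with all symbols of arity $k$, and non-redundant
$\mu$, the asymptotic $\Ent(\mu)(n)=cn^k+o(n^k)$ is deduced in
\cite[Corollary~2.8]{AFP18} from the Aldous--Hoover--Kallenberg representation
theorem. We obtain it from the chain rule alone. Theorem~\ref{thm-monotone}
shows that $\Ent(\mu)(n)/\binom nk$ is non-increasing for $n\ge k$ whenever
$L$ is relational with arities at most $k$ and $\Ent(\mu)(k)$ is finite.

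\subsection{Preliminaries}

We largely use the notation of \cite{AFP18}, whose statements we cite by their
numbers in the arXiv version. None of its results is used in our proofs.

Let $[n]=\{0,\dots,n-1\}$. Write $\Pow_k(n)$ and $\Pow_{<k}(n)$ for the
families of subsets of $[n]$ of size $k$ and of size less than $k$,
respectively. Logarithms are to base $2$, and $\phi(t)=-t\log t$, with
$\phi(0)=0$.

The \textbf{entropy} of a probability measure $\nu$ is
$h(\nu)=\sum_x\phi(\nu\{x\})$ if $\nu$ is purely atomic, and $\infty$
otherwise. The entropy $h(X)$ of a random variable is that of its
distribution. If $h(X)<\infty$ and $T$ is any random variable, then
$h(X\mid T)$ denotes the expected entropy of the conditional distribution of
$X$ given $T$. We use the following standard facts, for $X$ and $Y$ of finite
entropy (see \cite[Chapter~2]{CT06} and \cite[Chapter~4]{Wal82}).
\begin{itemize}
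\item The chain rule: $h(X,Y\mid T)=h(Y\mid T)+h(X\mid Y,T)$.
\item The quantity $h(X\mid T)$ does not increase if we condition on more, or
if we replace $X$ by a function of $X$ and $T$.
\item We have $h(X,Y\mid T)\le h(X\mid T)+h(Y\mid T)$, with equality when $X$
and $Y$ are conditionally independent given $T$.
\end{itemize}

\begin{definition}
Let $L$ be a countable relational language. An \textbf{invariant measure} for
$L$ is the distribution $\mu$ of a random $L$-structure $\cM$ on $\Nats$,
where $\mu$ is unchanged by every permutation of $\Nats$. Its \textbf{entropy
function} is $\Ent(\mu)(n)=h(\cM|_{[n]})$. A structure is
\textbf{non-redundant} if no relation holds of a tuple with a repeated entry,
and $\mu$ is non-redundant if $\cM$ is so almost surely.
\end{definition}

\section{The leading term for an extended $L$-hypergraphon}
\label{sec-formula}

\emph{Throughout this section, $k\ge1$, and $L$ is a countable relational
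language, finite or infinite, in which every symbol has arity $k$.}

Let $Q$ be the space of non-redundant $L$-structures on $[k]$, or equivalently
of non-redundant quantifier-free $k$-types. We first recall the sampling
procedure of \cite[\S2]{AFP18}.

\begin{definition}
An \textbf{extended $L$-hypergraphon} is a probability kernel $W$ from
$[0,1]^{\Pow_{<k}(k)}$ to $Q$ that is equivariant for the natural actions of
$\Sym(k)$. Fix a measurable function $f$ such that $f(z,\zeta)$ has
distribution $W(z)$ for every $z$, when $\zeta$ is uniform on $[0,1]$; one
exists by \cite[Lemma~3.22]{Kal02}.

Take independent uniform variables $\zeta_I\in[0,1]$ for $I\subseteq\Nats$
with $|I|\le k$. For a $k$-element set $J$ with increasing enumeration
$\tau_J\colon[k]\to J$, put
\[
\hat\zeta_J=\langle\zeta_{\tau_J(F)}\rangle_{F\in\Pow_{<k}(k)}
\qquad\text{and}\qquad
E_J=f(\hat\zeta_J,\zeta_J).
\]
Let $G(\Nats,W)$ be the non-redundant structure on $\Nats$ in which each $J$,
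listed in increasing order, has type $E_J$. Let $G(n,W)$ be its restriction to
$[n]$, and write
\[
\Ent(W)(n)=h(G(n,W))
\qquad\text{and}\qquad
C(W)=\int h(W(z))\,dz.
\]
\end{definition}

Equivariance makes the distribution of $G(\Nats,W)$ invariant, and $\Ent(W)$
is its entropy function. We identify $G(n,W)$ with the array
$\langle E_J\rangle_{J\in\Pow_k(n)}$.

The proof uses two elementary facts, both well known, which we prove in full.
The first is the independent case of the Shannon-type inequality
$h(X)\le h(X\mid Z)+h(X\mid U)+I(Z;U)$; see, e.g., \cite{MMRV02}.

\begin{lemma}\label{lem-independent}
If $h(X)<\infty$ and the random variables $Z$ and $U$ are independent, then
$h(X)\le h(X\mid Z)+h(X\mid U)$.
\end{lemma}

\begin{proof}
For each atom $x$ of the distribution of $X$, let $p_x=\Prob(X=x)$,
$a_x=\Prob(X=x\mid Z)$, and $b_x=\Prob(X=x\mid U)$. Independence gives
$\Exp(a_xb_x)=p_x^2$. By Jensen's inequality,
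\[
h(X)-h(X\mid Z)-h(X\mid U)
=\Exp\log\frac{a_Xb_X}{p_X}
\le\log\Exp\sum_x\frac{a_xb_x}{p_x}
=\log\sum_xp_x=0.\qedhere
\]
\end{proof}

The second is a form of the approximation lemma behind the Kolmogorov--Sinai
theorem; see \cite[Chapter~4]{Wal82}. For a tuple $\xi$ of numbers in $[0,1]$,
let $\xi^{(r)}$ record the first $r$ binary digits of each entry.

\begin{lemma}\label{lem-digits}
Let $\xi$ be uniform on $[0,1]^m$, and let $X$ be a measurable function of
$\xi$ with $h(X)<\infty$. For every $\varepsilon>0$ there is an $r$ such that
$h(X\mid\xi^{(r)})\le\varepsilon$.
\end{lemma}

\begin{proof}
Finitely many level sets of $X$ cover all but an arbitrarily small part of the
cube, and each can be approximated in measure by a finite union of dyadic
cubes. Hence there are guesses $X_j$, each a function of some $\xi^{(r_j)}$,
with $\Prob(X\ne X_j)\to0$. Let the correction $D_j$ be $X$ if $X\ne X_j$, and
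a new symbol $*$ otherwise. Then $D_j$ and $\xi^{(r_j)}$ determine $X$, so
\[
h(X\mid\xi^{(r_j)})\le h(D_j)
=\phi\bigl(\Prob(X=X_j)\bigr)+\sum_x\phi\bigl(\Prob(X=x,\ X\ne X_j)\bigr).
\]
Every term tends to $0$. Since $\phi$ increases on $[0,1/e]$, for all but at
most two values of $x$ the $x$th summand is bounded by $\phi(\Prob(X=x))$.
These bounds are summable because $h(X)<\infty$, so $h(D_j)\to0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm-formula}
Let $W$ be an extended $L$-hypergraphon. If $\Ent(W)(k)<\infty$, as is always
the case for finite $L$, then $C(W)<\infty$ and
\[
\lim_{n\to\infty}\frac{\Ent(W)(n)}{\binom nk}=C(W).
\]
In particular, $\Ent(W)(n)=\frac{C(W)}{k!}\,n^k+o(n^k)$. If instead
$\Ent(W)(k)=\infty$, then $\Ent(W)(n)=\infty$ for all $n\ge k$.
\end{theorem}

\begin{proof}
The last assertion holds because $G(n,W)$ determines $G(k,W)$. So suppose that
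$h(E_{[k]})=\Ent(W)(k)$ is finite. For $n\ge k$, write
\[
G=G(n,W),\qquad
Z=\langle\zeta_I\rangle_{I\in\Pow_{<k}(n)},\qquad
U=\langle\zeta_J\rangle_{J\in\Pow_k(n)}.
\]
Note that $h(G)\le\binom nk h(E_{[k]})<\infty$.

Given $Z$, the types $E_J$ are independent with distributions
$W(\hat\zeta_J)$, so $h(G\mid Z)=\binom nk C(W)$. Thus $C(W)$ is finite, and
Lemma~\ref{lem-independent} gives
\begin{equation}\label{eq-sandwich}
0\ \le\ h(G)-\binom nk C(W)\ \le\ h(G\mid U).
\end{equation}

Let $\varepsilon>0$. Every $E_J$ is the same function $f$ of the uniform point
$\xi_J=(\hat\zeta_J,\zeta_J)$ of $[0,1]^{2^k}$. So Lemma~\ref{lem-digits}
provides an $r$, independent of $n$ and $J$, with
$h(E_J\mid\xi_J^{(r)})\le\varepsilon$. The pair $(Z^{(r)},U)$ determines every
$\xi_J^{(r)}$, and therefore
\begin{equation}\label{eq-error}
h(G\mid U)\ \le\ h(Z^{(r)})+\sum_{J\in\Pow_k(n)}h(E_J\mid Z^{(r)},U)
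\ \le\ r\,|\Pow_{<k}(n)|+\varepsilon\binom nk.
\end{equation}
As $|\Pow_{<k}(n)|=O(n^{k-1})$ and $\varepsilon$ is arbitrary,
\eqref{eq-sandwich} and \eqref{eq-error} prove the theorem.
\end{proof}

For infinite $L$, the hypothesis $\Ent(W)(k)<\infty$ cannot be weakened to the
hypothesis $C(W)<\infty$ of \cite[Theorem~2.7]{AFP18}.

\begin{example}\label{ex-infinite}
Let $L=\{R_1,R_2,\dots\}$. Let $W(z)$ be the point mass at the structure in
which $R_i$ holds of every ordering of $[k]$ if the $i$th binary digit of
$z_\emptyset$ is $1$, and of none otherwise. Then $C(W)=0$. But $G(k,W)$
determines $\zeta_\emptyset$, so its distribution has no atoms, and
$\Ent(W)(n)=\infty$ for all $n\ge k$.
\end{example}

In this example every averaged kernel $W_r$ has infinite entropy, so the
appeal to dominated convergence in \cite{AFP18} fails. That step is valid for
finite $L$.

\section{Invariant measures sampled from an odd-intersection hypergraph}
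\label{sec-parity}

\emph{Throughout this section, $k\ge2$, the language $L$ has a single $k$-ary
symbol, and all hypergraphs are $k$-uniform.}

A \textbf{Borel hypergraph} is a hypergraph on $[0,1]$ with Borel edge
relation. Following \cite[Definition~3.1]{AFP18}, we say that $W$
\textbf{induces a Borel hypergraph} if, up to null sets, $W(z)$ depends only
on $z_{\{0\}},\dots,z_{\{k-1\}}$ and is always the point mass at an edge or at
a non-edge. Such a $W$ has $C(W)=0$, and so $\Ent(W)(n)=o(n^k)$ by
Theorem~\ref{thm-formula}. We show that this bound cannot be improved.

\begin{definition}\label{def-parity}
Let $\pi$ be a Borel map from $[0,1]$ to the countable set of finite subsets
of $\Nats$. Define $W_\pi(z)$ to be the point mass at an edge if
\[
\bigl|\pi(z_{\{0\}})\cap\dots\cap\pi(z_{\{k-1\}})\bigr|
\]
is odd, and the point mass at a non-edge otherwise.
\end{definition}

This rule is symmetric, so $W_\pi$ is an extended $L$-hypergraphon, and it
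induces a Borel hypergraph. On the subsets of a fixed finite set, the parity
rule is a familiar source of quasirandomness: it is the generalized inner
product of Babai--Nisan--Szegedy \cite{BNS92} and, up to complementation, the
even intersection hypergraph of Chung--Graham \cite{CG91}. We need only the
following qualitative form of this phenomenon.

The hypergraphs on a finite set $S$ form a group of order $2^{\binom{|S|}{k}}$
under symmetric difference, which we write as addition. For $A\subseteq S$,
let $K(A)$ be the hypergraph whose edges are all $k$-element subsets of $A$.

\begin{lemma}\label{lem-walk}
Let $A_0,A_1,\dots$ be independent uniformly random subsets of a finite set
$S$. Then
\[
\lim_{d\to\infty}h\bigl(K(A_0)+\dots+K(A_{d-1})\bigr)=\binom{|S|}{k}.
\]
\end{lemma}

\begin{proof}
A nontrivial character $\chi$ of the group equals $1$ at $K(\emptyset)=0$, and
equals $-1$ at some single edge $K(J)$, because single edges generate the
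group. Hence $|\Exp\chi(K(A_0))|<1$, and the expectation of $\chi$ at the sum,
namely $(\Exp\chi(K(A_0)))^d$, tends to $0$. By Fourier inversion the
distribution of the sum tends to the uniform one, and entropy is continuous on
the distributions on a finite set.
\end{proof}

Since $\binom nk\ge(n/k)^k$ for $n\ge k$, the next theorem contains the bound
$\Omega(\gamma(n)\,n^k)$ of \cite[Theorem~3.5]{AFP18}.

\begin{theorem}\label{thm-parity}
Let $\gamma\colon\Nats\to[0,1]$ tend to $0$, and let $0<\varepsilon<1$. There
is an extended $L$-hypergraphon $W$ that induces a Borel hypergraph and
satisfies $\Ent(W)(n)=o(n^k)$ and
\[
\Ent(W)(n)\ \ge\ (1-\varepsilon)\,\gamma(n)\binom nk
\qquad\text{for all }n.
\]
\end{theorem}

\begin{proof}
Choose $d_0\le d_1\le\cdots$ so that, for every $S\subseteq[n]$, the entropy
in Lemma~\ref{lem-walk} at $d=d_n$ is at least
$(1-\varepsilon)\binom{|S|}{k}$. Since $\gamma$ tends to $0$, there is an
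$\Nats$-valued random variable $N$ with
\[
\Prob(N\ge n)=\sup_{m\ge n}\gamma(m)^{1/k}\qquad\text{for all }n\ge1.
\]
Given $N$, let $X$ be a uniformly random subset of $[d_N]$. Divide $[0,1]$
into intervals to obtain a map $\pi$ that sends Lebesgue measure to the
distribution of $X$, and put $W=W_\pi$. We have already seen that $W$ induces
a Borel hypergraph and that $\Ent(W)(n)=o(n^k)$.

For the lower bound we may assume $n\ge k$. Realize $G=G(n,W)$ from
independent copies $(N_v,X_v)$ of $(N,X)$, for $v\in[n]$, so that $J$ is an
edge exactly when $|\bigcap_{v\in J}X_v|$ is odd. Condition on
\[
T=\bigl\langle N_v,\ X_v\setminus[d_n]\bigr\rangle_{v\in[n]},
\]
which determines $S=\{v\in[n]:N_v\ge n\}$. Given $T$, the sets $X_v\cap[d_n]$
for $v\in S$ are independent uniform subsets of $[d_n]$. Equivalently, the
sets $A_i=\{v\in S:i\in X_v\}$ for $i<d_n$ are independent uniform subsets of
$S$. An element $i<d_n$ lies in $\bigcap_{v\in J}X_v$, for $J\subseteq S$,
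exactly when $J\subseteq A_i$. Hence
\[
G|_S=K(A_0)+\dots+K(A_{d_n-1})+B,
\]
where the hypergraph $B$ accounts for the elements $i\ge d_n$ and is
determined by $T$. Adding a fixed group element preserves entropy, and so
\[
h(G)\ \ge\ h(G\mid T)\ \ge\ (1-\varepsilon)\,\Exp\binom{|S|}{k}
\ =\ (1-\varepsilon)\binom nk\,\Prob(N\ge n)^k.
\]
Finally, $\Prob(N\ge n)^k\ge\gamma(n)$.
\end{proof}

\section{Invariant measures for languages of bounded arity}
\label{sec-monotone}

\emph{Throughout this section, $k\ge1$, and $L$ is a countable relational
language in which every symbol has arity at most $k$.}

If one asks only for the existence of the leading coefficient, no hypergraphon
is needed, and neither is non-redundance. The argument below is the usual
chain rule proof of Shearer's inequality \cite{CGFS86}, applied to the
restrictions of a structure to its $k$-element subsets. Its counting analogue,
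for hereditary properties of hypergraphs, appears in Bollob\'as--Thomason
\cite{BT95}.

\begin{theorem}\label{thm-monotone}
Let $\mu$ be an invariant measure for $L$ with $\Ent(\mu)(k)<\infty$, as is
always the case for finite $L$. Then $\Ent(\mu)(n)/\binom nk$ is
non-increasing for $n\ge k$. Consequently $\Ent(\mu)(n)=cn^k+o(n^k)$ for some
real $c\ge0$.
\end{theorem}

\begin{proof}
Let $\cM$ have distribution $\mu$, and fix $n\ge k$. A structure with at least
$k$ elements is determined by its restrictions to $k$-element sets. Order
$\Pow_k(n+1)$ linearly, and let $c_J$ be the conditional entropy of $\cM|_J$
given all $\cM|_{J'}$ with $J'<J$. The chain rule gives
$\Ent(\mu)(n+1)=\sum_Jc_J$.

For $v\in[n+1]$, apply the chain rule to the sets $J$ that avoid $v$. Each
term now has fewer conditions, so by invariance
\[
\Ent(\mu)(n)=h\bigl(\cM|_{[n+1]\setminus\{v\}}\bigr)
\ \ge\ \sum_{J\not\ni v}c_J.
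\]
Summing over $v$ yields
$(n+1)\,\Ent(\mu)(n)\ge(n+1-k)\,\Ent(\mu)(n+1)$, which is the asserted
monotonicity. The ratio is non-negative, so it converges, and $c$ is its limit
divided by $k!$.
\end{proof}

This contains \cite[Corollary~2.8]{AFP18}, and shows that the limit in
Theorem~\ref{thm-formula} is approached monotonically from above. The paper
\cite{AFP18} ends by asking which functions are entropy functions. For
relational languages of bounded arity, Theorem~\ref{thm-monotone} gives a
necessary condition; we do not know a characterization.

\begin{thebibliography}{MMRV02}

\bibitem[AFP18]{AFP18}
N.~Ackerman, C.~Freer, and R.~Patel, \emph{The entropy function of an
invariant measure}, arXiv e-print 1809.02290 (2018).

\bibitem[Ald85]{Ald85}
D.~J. Aldous, \emph{Exchangeability and related topics}, \'Ecole d'\'et\'e de
probabilit\'es de Saint-Flour, XIII (1983), Lecture Notes in Math., vol.~1117,
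Springer, Berlin, 1985, pp.~1--198.

\bibitem[BNS92]{BNS92}
L.~Babai, N.~Nisan, and M.~Szegedy, \emph{Multiparty protocols, pseudorandom
generators for logspace, and time-space trade-offs}, J. Comput. System Sci.
\textbf{45} (1992), 204--232.

\bibitem[BT95]{BT95}
B.~Bollob\'as and A.~Thomason, \emph{Projections of bodies and hereditary
properties of hypergraphs}, Bull. London Math. Soc. \textbf{27} (1995),
417--424.

\bibitem[CG91]{CG91}
F.~R.~K. Chung and R.~L. Graham, \emph{Quasi-random set systems}, J. Amer.
Math. Soc. \textbf{4} (1991), 151--196.

\bibitem[CGFS86]{CGFS86}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, \emph{Some
intersection theorems for ordered sets and graphs}, J. Combin. Theory Ser.~A
\textbf{43} (1986), 23--37.

\bibitem[CT06]{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of information theory}, 2nd ed.,
Wiley, Hoboken, NJ, 2006.

\bibitem[HN13]{HN13}
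H.~Hatami and S.~Norine, \emph{The entropy of random-free graphons and
properties}, Combin. Probab. Comput. \textbf{22} (2013), 517--526.

\bibitem[Jan13]{Jan13}
S.~Janson, \emph{Graphons, cut norm and distance, couplings and
rearrangements}, New York Journal of Mathematics Monographs, vol.~4, 2013.

\bibitem[Kal02]{Kal02}
O.~Kallenberg, \emph{Foundations of modern probability}, 2nd ed., Springer,
New York, 2002.

\bibitem[LM26]{LM26}
C.~Loehde-Woolard and F.~G. Meyer, \emph{Explicit bounds on the entropy of
piecewise H\"older graphon models}, arXiv e-print 2608.26501 (2026).

\bibitem[MMRV02]{MMRV02}
K.~Makarychev, Y.~Makarychev, A.~Romashchenko, and N.~Vereshchagin, \emph{A
new class of non-Shannon-type inequalities for entropies}, Commun. Inf. Syst.
\textbf{2} (2002), 147--166.

\bibitem[Wal82]{Wal82}
P.~Walters, \emph{An introduction to ergodic theory}, Graduate Texts in
Mathematics, vol.~79, Springer, New York, 1982.

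\end{thebibliography}

\end{document}
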